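# Federated Low-Rank Training with Optimal Communication: A Quadratic Law in Client Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank training aims to make communication scale with the $nr$ parameters of a rank-$r$ layer instead of its $n^2$ entries. We determine when this is possible. Suppose that the global loss is $\mu$-strongly convex with condition number $\kappa$, that its minimizer has rank $r$, and that the client Hessians lie within $\delta$ of the global Hessian. For a fixed number of clients, we show that

$$\widetilde\Theta\big(nr\,\min\{(1+\delta/\mu)^2,\ \kappa\}\big)$$

bits are necessary and sufficient, as long as this quantity is at most $n^2$. The lower bound holds for all randomized interactive protocols. The first term is attained by local training with a sketched variance correction, in $O(\sqrt{1+\delta/\mu}\,\log(1/\epsilon))$ rounds and with no bound on the client gradients. Heterogeneity therefore enters the cost of low-rank training quadratically, although it enters the cost of accelerated full-rank training through a square root. The law extends to approximately low-rank minimizers, where the gradient at the low-rank solution also enters quadratically, even if all clients have the same Hessian.

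## 1 Introduction

Communication is a central constraint in federated learning (FL). Schotthöfer and Laiu [1] address it with federated dynamical low-rank training (FeDLRT). Clients train in a shared low-rank basis, a variance correction in the style of FedLin [2] controls their drift, and each round transmits $O(nr)$ numbers. Their analysis bounds the gradient projected onto the current basis, up to a truncation tolerance. It leaves open the question that motivates the method: *if the solution has rank $r$, can the clients find it with about $nr$ bits in total?*

We answer this question for strongly convex global losses. The results are as follows.

1. **Communication at the parameter count.** If $\delta=O(\mu)$, then $\widetilde O(nr)$ bits per client suffice to reach a rank-$r$ global minimizer. The condition number enters only through logarithms. The size of the client gradients and the smallest singular value of the solution do not enter at all.
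2. **A quadratic price for heterogeneity.** In general the cost is $nr(\delta/\mu)^2$ until it saturates at $nr\kappa$, and no protocol does better. If $\delta/\mu$ and $\sqrt\kappa$ both exceed $\sqrt{n/r}$, finding an exactly rank-$r$ solution costs as much as sending a dense matrix.
3. **A quadratic price for approximate low rank.** A gradient of norm $\zeta$ at the low-rank solution costs as much as heterogeneity of size $\zeta/\epsilon$, where $\epsilon$ is the target accuracy.

All three statements hold up to logarithmic factors. They concern communication, and local computation is unrestricted.

## 2 Background and problem statement

**Federated optimization.** There are $C\ge2$ clients, and the goal is to minimize

$$\mathcal L(W)=\frac1C\sum_{c=1}^C\mathcal L_c(W),\qquad W\in\mathbb R^{n\times n}.$$

We write $\|\cdot\|$ for the Frobenius norm, and call a function $L$-smooth if its gradient is $L$-Lipschitz. Fix a rank $1\le r\le n$ and an accuracy $0<\epsilon\le1/4$.

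**Assumption 1.**

- (a) $\mathcal L$ is $\mu$-strongly convex and $L$-smooth, with minimizer $W^*$.
- (b) $\mathcal L-\mathcal L_c$ is $\delta$-smooth for every $c$, where $0\le\delta\le L$.
- (c) Some matrix $Z$ of rank at most $r$ satisfies $\|Z\|\le2$, $\|\nabla\mathcal L(Z)\|\le\zeta$ and $\mathcal L(Z)-\mathcal L(W^*)\le\mu\epsilon^2/1000$.

The case $\zeta=0$ is that of an exactly low-rank minimizer. The bound on $\|Z\|$ is a normalization. By (a) and (c), we may assume $\zeta\le\sqrt{\mu L}\,\epsilon$. As in [1, 3, 4], the client losses need not be convex. Define

$$\kappa=\frac L\mu,\qquad \rho=1+\frac\delta\mu+\frac{\zeta}{\mu\epsilon}.$$

**Communication model.** Client $c$ knows $\mathcal L_c$, the server holds no data, and the parameters are public. The server and the clients share randomness and exchange self-delimiting binary messages on a public schedule. With probability at least $2/3$, the server must output a matrix $W$, of any rank, with $\|W-W^*\|\le\epsilon$. Let $\mathrm{Bits}$ be the least worst-case total communication of such a protocol under Assumption 1. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log(Cn\kappa/\epsilon)$.

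**Low-rank FL.** FeDLRT [1] and recent schemes based on shared projections or sketched aggregation [5, 6] reduce the size of each message. The guarantees in [1, 6] concern approximate stationarity. Distributed Frank–Wolfe [7] reaches global optimality over a nuclear-norm ball with rank-one messages, at a rate governed by $L$.

**Hessian similarity.** Under (a) and (b), accelerated extragradient sliding [8] uses $O(\sqrt{1+\delta/\mu}\,\log(1/\epsilon))$ rounds. This matches a lower bound for a structured class of algorithms [9]. Compression can be added [4], but the communication remains proportional to the ambient dimension $n^2$.

**Bit complexity.** Lower bounds for unrestricted protocols in [10, 11] scale with the ambient dimension and the precision. For sparse or norm-bounded models, [12, 13] give bounds in statistical settings, and [13] attains communication sublinear in the dimension.

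**What is missing from these results?** None of them identifies how much a low-rank solution saves when the clients differ. To our knowledge, both the upper bound $\widetilde O(nr\rho^2)$ and the lower bound in the following theorem are new.

**Theorem 1 (Communication complexity).** *There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$,*

$$c_0\,\frac{nr\,\min\{\rho^2,\ \kappa,\ n/r\}}{\log^4(2\rho)}\ \le\ \mathrm{Bits}\ \le\ \widetilde O\big(C\,nr\,\min\{\rho^2,\kappa\}\big).$$

*In particular, for fixed $C$ and $\min\{\rho^2,\kappa\}\le n/r$, we have $\mathrm{Bits}=\widetilde\Theta(nr\min\{\rho^2,\kappa\})$.*

The upper bound follows from Theorems 2 and 3. The lower bound follows from Theorem 4, as shown in Appendix E.4.

## 3 SkeVaC: Low-rank training with sketched variance correction

One client, say client 1, performs the local training, and the others supply its variance correction. Put $h=\mathcal L-\mathcal L_1$, which is $\delta$-smooth, and $\bar\delta=\max\{\delta,\mu\}$.

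The exact correction $\nabla h$ is a dense matrix of arbitrary size. We avoid sending it in two steps. First, client 1 finds a close approximation of it among its own gradients. Then only the remaining error and its increments are sketched.

### 3.1 Description of Algorithm 1

The method runs in stages. A stage starts from a public matrix $W_0$ of rank at most $r$ and a radius $D\ge\epsilon$ with $\|W_0-Z\|\le D$. Hence $Z$ belongs to the convex set

$$\mathcal K=\{W:\ \|W-W_0\|\le D,\ \ \|W-W_0\|_*\le\sqrt{2r}\,D\}.$$

**Aggregation** uses modular arithmetic, as in lattice quantization [14]. Its cost depends on the size of a sum and not on the size of the summands.

**Lemma 1.** *Suppose that client $c$ holds $v_c\in\mathbb R^k$ and that $\|\sum_cv_c\|_\infty\le M$ for a public $M$. Then all parties can learn the sum to $\ell_\infty$-accuracy $\eta$ in $O(1)$ rounds, with $O(k\log(C+CM/\eta))$ bits per link. Sums of integer vectors can be recovered exactly.*

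**Calibration.** Let $\mathcal N$ be a $(D/\kappa)$-net inside $\{W_0+X:\operatorname{rank}X\le2r,\ \|X\|\le D\}$. For $P\in\mathcal N$, put

$$E(P)=\nabla h(W_0)+\nabla\mathcal L_1(P)=\nabla\mathcal L(W_0)-\nabla\mathcal L_1(W_0)+\nabla\mathcal L_1(P).$$

The clients aggregate a random sign sketch of $\nabla\mathcal L(W_0)$ with $\widetilde O(nr)$ rows. From it, client 1 computes the sketch of every $E(P)$. It selects the point $\widehat P$ whose sketch has the smallest norm.

**Rank-one broadcasting.** Client 1 queries the correction at points $p_1,\dots,p_{2T}$, and we set $p_0=W_0$. All parties maintain a public copy $\tilde p$ of the query point, initially $W_0$. While $\|p_j-\tilde p\|_2$ exceeds a threshold $\vartheta$, client 1 broadcasts the leading singular component of $p_j-\tilde p$, rounded to nuclear-norm accuracy $\vartheta/2$. Everyone adds this component to $\tilde p$. The resulting copy is $\tilde p_j$. This is a form of error feedback [15].

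**Sketched variance correction.** Define

$$\Delta_0=E(\widehat P),\qquad \Delta_j=\nabla h(\tilde p_j)-\nabla h(\tilde p_{j-1})\quad(j\ge1),$$

where $\tilde p_0=W_0$. Each $\Delta_j$ is a sum of terms known to individual clients. Draw $k_j=\lceil k/(j+1)\rceil$ fresh public matrices $\Gamma_{ji}$ with independent uniform sign entries, and aggregate the scalars $\langle\Gamma_{ji},\Delta_j\rangle$. Client 1 then forms

$$\widehat\Delta_j=\frac1{k_j}\sum_{i=1}^{k_j}\langle\Gamma_{ji},\Delta_j\rangle\,\Gamma_{ji},\qquad G_j=-\nabla\mathcal L_1(\widehat P)+\sum_{l=0}^j\widehat\Delta_l .$$

Estimating gradient increments in this way follows SPIDER [16]. We write $\texttt{correct}(p_j)$ for the routine that broadcasts $\tilde p_j$ and returns $G_j$. The parameters $\vartheta$ and $k=\widetilde O(nr\rho^2)$ are fixed in Appendix B.2.

**Local training** is a constrained variant of accelerated extragradient sliding [8]. The local problem is strongly convex, because $\mathcal L_1+\frac\delta2\|\cdot\|^2$ is convex and $A_t\theta_t^2<2$.

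> **Algorithm 1: SkeVaC**
>
> Set $W_0=0$, $D=2$, $T=\lceil20\sqrt{\bar\delta/\mu}\rceil$, $\theta_t=2/(t+1)$ and $A_t=t(t+1)/2$.
>
> While $D\ge\epsilon$:
>
> 1. Calibrate, form $G_0$, and set $x_0=z_0=W_0$.
> 2. For $t=1,\dots,T$, client 1 computes:
>    - $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$ and $G_{2t-1}=\texttt{correct}(y_t)$;
>    - $w_t=\arg\min_{w\in\mathcal K}\ A_t\mathcal L_1\big((1-\theta_t)x_{t-1}+\theta_tw\big)+t\langle G_{2t-1},w\rangle+\bar\delta\|w-z_{t-1}\|^2$;
>    - $x_t=(1-\theta_t)x_{t-1}+\theta_tw_t$ and $G_{2t}=\texttt{correct}(x_t)$;
>    - $z_t=\operatorname{Proj}_{\mathcal K}\big(z_{t-1}-\tfrac{t}{2\bar\delta}(\nabla\mathcal L_1(x_t)+G_{2t})\big)$.
> 3. Truncate $x_T$ to rank $r$, round the factors so that the product changes by at most $D/20$, and broadcast the result as the new $W_0$. Halve $D$.
>
> Output $W_0$.

### 3.2 Analysis of SkeVaC

Throughout, $\phi$ is a failure probability that is at least inverse-polynomial in $Cn\kappa/\epsilon$. Calibration removes the dependence on the size of the client gradients.

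**Lemma 2.** *With probability at least $1-\phi$, we have $\|E(\widehat P)\|\le2\rho\mu D$. Calibration costs $\widetilde O(nr)$ bits per link.*

The correction is only tested against directions in $\mathcal K$. Its error is therefore measured by

$$|G|_{\mathcal K}=\sup_{X,Y\in\mathcal K}\langle G,X-Y\rangle\le\min\{2D\|G\|,\ 3\sqrt r\,D\|G\|_2\}.$$

**Lemma 3.** *Condition on the event of Lemma 2. With probability at least $1-\phi$, the errors $e_j=\nabla h(p_j)-G_j$ satisfy $|e_j|_{\mathcal K}\le\mu D^2/400$ for all $j\le2T$. All corrections in a stage together cost $\widetilde O(nr\rho^2)$ bits per link.*

These errors do not accumulate under acceleration, an effect observed for compact feasible sets in [17].

**Lemma 4.** *Each stage satisfies $\mathcal L(x_T)-\mathcal L(Z)\le2\bar\delta D^2/T^2+2\max_j|e_j|_{\mathcal K}$.*

**Theorem 2.** *Under Assumption 1, with probability at least $1-\phi$, Algorithm 1 returns a matrix of rank at most $r$ within distance $\epsilon$ of $W^*$. It uses $\widetilde O(nr\rho^2)$ bits per link and $O(\sqrt{1+\delta/\mu}\,\log(1/\epsilon))$ rounds.*

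The proofs are in Appendix B. When $\rho^2>\kappa$, it is cheaper to omit local training. The next bound is a restarted, finite-precision version of distributed Frank–Wolfe [7], and we claim no novelty for its mechanism. Appendix C gives the proof.

**Theorem 3.** *The same output guarantee can be attained with $\widetilde O(nr\kappa)$ bits per link.*

**Automatic rank selection.** If $\zeta=0$, the rank need not be known. Run either protocol with accuracy $\epsilon/(4\kappa)$ and rank guesses $1,2,4,\dots$, capped at $n$. Reject a run if it exceeds its budget or returns $\|W\|>3$. Otherwise, use a sign sketch to estimate $\|\nabla\mathcal L(W)\|$ with relative error $1/10$ and additive error $\mu\epsilon/10$. Accept if the estimate is at most $\mu\epsilon/2$.

With high probability, every accepted matrix is within $\epsilon$ of $W^*$, by strong convexity. The first guess that is at least $\operatorname{rank}W^*$ is accepted, by smoothness. The costs form a geometric sum.

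### 3.3 Compute and communication cost

| Method | Communication per link | Guarantee |
|---|---|---|
| FeDLRT [1] | $O(nr)$ numbers per round | small projected gradient |
| Extragradient sliding [8] | $\widetilde O(n^2\sqrt{1+\delta/\mu})$ numbers in total | global minimizer |
| Theorem 3 | $\widetilde O(nr\kappa)$ bits in total | global minimizer |
| Algorithm 1 | $\widetilde O(nr\rho^2)$ bits in total | global minimizer |

Algorithm 1 has the same round count as the dense accelerated method. Its local problems are convex except for calibration, which searches a net of exponential size. The clients also handle dense matrices. We therefore make no claim about running time or client memory.

## 4 Lower bounds for arbitrary protocols

**Theorem 4.** *Let $n\ge n_0$, $C\ge2$ and $2\le m\le n/r$. For each of the following parameter settings, there is a family satisfying Assumption 1 on which every protocol needs $\Omega(mnr/\log^2m)$ bits.*

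- *(a) Exact low rank: $\zeta=0$, $\delta/\mu=O(\sqrt m\log m)$ and $\kappa=O(m)$.*
- *(b) Identical Hessians: $\delta=0$, $\zeta/(\mu\epsilon)=O(\sqrt m)$ and $\kappa=O(m)$. In this family every client loss is strongly convex.*

We split the matrix into $m$ blocks of $r$ columns, each of dimension $d=nr$. The clients hold additive shares of one vector per block. In one block this vector is a codeword of a public code. In the other blocks it is *quiet*, meaning that it is nearly orthogonal to every codeword. Locating the codeword takes $\widetilde\Omega(md)$ bits (Lemma 5 in Appendix D).

We then build a public convex function that is small at the codewords and strongly curved along all quiet directions (Lemma 6 in Appendix E). Adding the clients' vectors as linear terms gives part (b).

For part (a), the quiet blocks must vanish exactly at the minimizer. We multiply the linear term of each block by a gate that closes when another block is active. The gates turn a gradient perturbation of size $\sqrt m$ into a Hessian perturbation of size about $\sqrt m$, and the public curvature keeps the global loss strongly convex. This is the source of the relation $m\approx(\delta/\mu)^2$.

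**In conclusion**, a rank-$r$ solution can be found with $\widetilde O(nr)$ bits in the worst case precisely when $\min\{\rho^2,\kappa,n/r\}$ is polylogarithmic, within the model of Section 2 and for fixed $C$. (If $n/r$ is the only small term, this assertion concerns the lower bound alone: Theorem 1 does not give a matching protocol there.) Three questions remain open. The family in Theorem 4(a) has nonconvex client losses, so we do not determine the cost when $\zeta=0$ and every client is convex. We also do not determine the optimal dependence on $C$, or whether calibration can be done in polynomial time.

## Appendix A: Notation and standard facts

The spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_*$. Logarithms and information quantities use base $e$. Auxiliary symbols in Appendices D and E are independent of those in Appendices B and C.

- **(F1)** A normalized random sign sketch with $O(\log(M/\phi))$ rows preserves the norms of $M$ fixed vectors to relative error $1/10$, with probability at least $1-\phi$ [18].
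- **(F2)** The net $\mathcal N$ can be chosen with $\log|\mathcal N|=O(nr\log(2n\kappa))$. This follows by discretizing the factors of an SVD.
- **(F3)** A sum of $M$ martingale differences, each with conditional subexponential norm at most $b$, has absolute value $O(b(\sqrt{Mu}+u))$ with probability at least $1-2e^{-u}$ (Bernstein's inequality).
- **(F4)** In a finite $\ell_s$-sum of Euclidean spaces with $1<s\le2$,
$$\Big\|\frac{u+u'}2\Big\|_s^2\le\frac{\|u\|_s^2+\|u'\|_s^2}2-\frac{s-1}4\|u-u'\|_s^2 .$$
This is the Schatten-norm inequality of [19] applied to block-diagonal matrices.

## Appendix B: Analysis for SkeVaC

### B.1 Aggregation and calibration

*Proof of Lemma 1.* Each client rounds its entries to multiples of $\eta/C$. In these units, the sum of the rounded entries is an integer of absolute value at most $CM/\eta+C$. Each client sends its integers modulo a number larger than twice this bound. The server recovers the sum and broadcasts it. Integer inputs need no rounding. ∎

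*Proof of Lemma 2.* Choose $P_0\in\mathcal N$ with $\|P_0-Z\|\le D/\kappa$. Then

$$\|E(P_0)\|=\|\nabla\mathcal L(P_0)+\nabla h(W_0)-\nabla h(P_0)\|\le\zeta+\mu D+\delta D\le\rho\mu D .$$

By (F1) and (F2), a sketch with $\widetilde O(nr)$ rows preserves all the norms $\|E(P)\|$ to relative error $1/10$. Since $\|\nabla\mathcal L(W_0)\|\le\zeta+LD$, Lemma 1 delivers the sketch of $\nabla\mathcal L(W_0)$ to Euclidean accuracy $\mu D/4$ at the stated cost. The choice of $\widehat P$ then gives $0.9\|E(\widehat P)\|\le1.1\rho\mu D+\mu D/2$, which implies the claim. ∎

### B.2 Error bound for the sketched correction

*Proof of Lemma 3.* The query points are $p_{2t-1}=y_t$ and $p_{2t}=x_t$. All iterates lie in $\mathcal K$, and

$$y_t-x_{t-1}=\theta_t(z_{t-1}-x_{t-1}),\qquad x_t-y_t=\theta_t(w_t-z_{t-1}).$$

Consequently,

$$\|p_j-p_{j-1}\|\le\frac{8D}{j+2},\qquad \sum_{j=1}^{2T}\|p_j-p_{j-1}\|_*\le\ell:=8\sqrt{2r}\,D\sum_{j=1}^{2T}\frac1{j+2}.$$

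**Broadcasting.** Set $\gamma=\mu/(1600\bar\delta)$ and $\vartheta=\gamma^2D^2/\ell$. Consider the nuclear norm of the difference between the current query and its public copy. It starts at zero. New queries increase it by at most $\ell$ in total, and each broadcast decreases it by at least $\vartheta/2$.

There are therefore at most $2\ell/\vartheta=O(r\rho^2\log^2T)$ broadcasts, each of $\widetilde O(n)$ bits. Moreover,

$$\|p_j-\tilde p_j\|^2\le\|p_j-\tilde p_j\|_2\,\|p_j-\tilde p_j\|_*\le\vartheta\ell=\gamma^2D^2 .$$

It follows that

$$|\nabla h(p_j)-\nabla h(\tilde p_j)|_{\mathcal K}\le2\delta\gamma D^2\le\mu D^2/800. \tag{1}$$

**Sketching.** Since $\gamma\le1/(2T+2)$, the bounds above and Lemma 2 give

$$\|\Delta_j\|\le\frac{10\rho\mu D}{j+1},\qquad 0\le j\le2T .$$

By telescoping, $G_j-\nabla h(\tilde p_j)=\sum_{l\le j}(\widehat\Delta_l-\Delta_l)$.

First ignore the rounding of the aggregated scalars, and fix $X=uv^\top$ with unit vectors $u,v$. Each $\Delta_l$ is determined before its sign matrices are drawn. Hence the terms

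$$k_l^{-1}\big(\langle\Gamma_{li},\Delta_l\rangle\langle\Gamma_{li},X\rangle-\langle\Delta_l,X\rangle\big)$$

are martingale differences. Each involves a product of two subgaussian variables, so its conditional subexponential norm is $O(\|\Delta_l\|/k_l)=O(\rho\mu D/k)$. If $k\ge2T+1$, there are $O(k\log T)$ terms.

Apply (F3), with a union bound over $j$ and over $1/4$-nets of size $9^n$ for $u$ and $v$. Put $q=n+\log(T/\phi)$. If also $k\ge q$, then with probability at least $1-\phi$,

$$\max_j\Big\|\sum_{l\le j}(\widehat\Delta_l-\Delta_l)\Big\|_2=O\Big(\rho\mu D\sqrt{q\log T/k}\Big).$$

Take $k$ to be a sufficiently large constant multiple of $r\rho^2q\log T$. Both conditions on $k$ then hold, and the right side is at most $\mu D/(4800\sqrt r)$.

Every aggregated scalar has magnitude at most $10n\rho\mu D$. Aggregating it to accuracy $\eta$ changes each $\widehat\Delta_l$ by at most $n\eta$ in spectral norm. Choose $\eta=\mu D/(4800\sqrt r\,n(2T+1))$. The martingale argument applies to the increments actually generated under this rounding, so

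$$|G_j-\nabla h(\tilde p_j)|_{\mathcal K}\le3\sqrt r\,D\cdot\frac{\mu D}{2400\sqrt r}=\frac{\mu D^2}{800}.$$

Together with (1), this proves the error bound. By Lemma 1, the scalars cost $\widetilde O(k)=\widetilde O(nr\rho^2)$ bits per link. ∎

### B.3 Global loss descent

*Proof of Lemma 4.* Let $g_t=\nabla\mathcal L(x_t)$, $g_t'=\nabla\mathcal L_1(x_t)+G_{2t-1}$ and $g_t''=\nabla\mathcal L_1(x_t)+G_{2t}$. We have $A_tx_t=A_{t-1}x_{t-1}+tw_t$, so convexity gives

$$A_t\big(\mathcal L(x_t)-\mathcal L(Z)\big)-A_{t-1}\big(\mathcal L(x_{t-1})-\mathcal L(Z)\big)\le t\langle g_t,w_t-Z\rangle. \tag{2}$$

The optimality conditions for $w_t$ and $z_t$, tested at $z_t$ and $Z$ respectively, are

$$t\langle g_t',w_t-z_t\rangle\le\bar\delta\big(\|z_t-z_{t-1}\|^2-\|w_t-z_{t-1}\|^2-\|w_t-z_t\|^2\big),$$

$$t\langle g_t'',z_t-Z\rangle\le\bar\delta\big(\|Z-z_{t-1}\|^2-\|Z-z_t\|^2-\|z_t-z_{t-1}\|^2\big).$$

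Next, $g_t-g_t''=e_{2t}$ and $g_t-g_t'=\nabla h(x_t)-\nabla h(y_t)+e_{2t-1}$. Since $t\theta_t<2$,

$$t\langle\nabla h(x_t)-\nabla h(y_t),w_t-z_t\rangle\le\bar\delta\big(\|w_t-z_{t-1}\|^2+\|w_t-z_t\|^2\big).$$

Adding these three inequalities bounds the right side of (2) by

$$\bar\delta\big(\|Z-z_{t-1}\|^2-\|Z-z_t\|^2\big)+2t\max_j|e_j|_{\mathcal K}.$$

Sum over $t$ and divide by $A_T\ge T^2/2$. ∎

### B.4 Global convergence

*Proof of Theorem 2.* On the events of Lemmas 2 and 3, Lemma 4 gives

$$\mathcal L(x_T)-\mathcal L(Z)\le\mu D^2/100. \tag{3}$$

Strong convexity and Assumption 1(c) imply $\|x_T-W^*\|\le0.149D$ and $\|Z-W^*\|\le0.045\epsilon$. A best rank-$r$ approximation of $x_T$ lies within $2\|x_T-Z\|$ of $Z$. After rounding, the new center therefore lies within $0.44D$ of $Z$. This is the invariant needed for the next stage.

In the last stage $D<2\epsilon$, so the output is within $0.88\epsilon+0.045\epsilon<\epsilon$ of $W^*$. There are $O(\log(1/\epsilon))$ stages, each with $O(T)$ rounds and $\widetilde O(nr\rho^2)$ bits per link. Divide the failure probability among the stages, and abort any run that exceeds its budget. ∎

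## Appendix C: Analysis without local training

*Proof of Theorem 3.* We use the same stages and only need to establish (3). Let $R=\sqrt{2r}\,D$, $\eta=\mu D^2/(400R)$ and $x_0=W_0$. At step $t$, put $G=\nabla\mathcal L(x_{t-1})$. Suppose that all parties know unit vectors $u,v$ with

$$u^\top Gv\ge\tfrac12\|G\|_2-\eta. \tag{4}$$

They set $s_t=W_0-2Ruv^\top$ and $x_t=(1-\theta_t)x_{t-1}+\theta_ts_t$. Since $\|Z-W_0\|_*\le R$, we have $\langle G,s_t-Z\rangle\le2R\eta$. Also $\|s_t-x_{t-1}\|\le4R$. For $\mathcal E_t=\mathcal L(x_t)-\mathcal L(Z)$, smoothness and convexity give

$$\mathcal E_t\le(1-\theta_t)\mathcal E_{t-1}+2\theta_tR\eta+8L\theta_t^2R^2 .$$

Multiplying by $A_t$ and summing yields $\mathcal E_t\le32LR^2/(t+1)+2R\eta$. Thus (3) holds after $O(\kappa r)$ steps.

It remains to obtain (4) with $\widetilde O(n)$ bits per link. Each client rounds its summand of $G$ entrywise to a grid of width $\eta/(nC)$. The rounded summands add up to a matrix $\widetilde G$ with $\|\widetilde G-G\|\le\eta/2$. Since $\|G\|\le\zeta+3LR$, in grid units $\widetilde G$ is an integer matrix with polynomially bounded entries. If it is zero, any $u,v$ satisfy (4).

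Let $H=\widetilde G^\top\widetilde G$ and $q=\lceil\log_2(4n)\rceil$. For a random sign vector $\omega$, Lemma 1 computes $H^q\omega$ and $\widetilde GH^q\omega$ exactly, with $\widetilde O(n)$ bits per link. Normalize them to obtain $v$ and $u$.

By the Paley–Zygmund inequality, with probability at least $3/16$ the inner product of $\omega$ with a fixed leading unit eigenvector of $H$ has magnitude at least $1/2$. On that event, log-convexity of moments gives

$$(u^\top\widetilde Gv)^2=\frac{\omega^\top H^{2q+1}\omega}{\omega^\top H^{2q}\omega}\ge\Big(\frac{\omega^\top H^{2q}\omega}{n}\Big)^{1/(2q)}\ge(4n)^{-1/(2q)}\|\widetilde G\|_2^2\ge\tfrac14\|\widetilde G\|_2^2 .$$

This implies (4). Taking the best of logarithmically many trials makes all steps succeed with probability at least $1-\phi$. ∎

## Appendix D: A hard search problem

Let $d=nr$ and $2\le m\le d$. An absolute constant $K\ge1$ will be fixed in Appendix E.2. Let $k$ be the least positive integer with

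$$k\ge135K\log(2km).$$

Then $k=O(\log m)$. Put $Q=30k$.

A *code* is a set $\mathcal X$ of unit vectors in $\mathbb R^d$ with $|\langle P,P'\rangle|\le1/k$ for distinct $P,P'\in\mathcal X$. A vector $z$ is *quiet* if $\|z\|\le1$ and $|\langle z,P\rangle|\le1/k$ for all $P\in\mathcal X$.

In the problem FIND, Alice holds $\mathbf a=(a_1,\dots,a_m)$ and Bob holds $\mathbf b=(b_1,\dots,b_m)$, where $a_j,b_j\in\{1,\dots,Q-1\}^d$. Put $B_j=(a_j-b_j)/\sqrt d$. They are promised that $B_i\in\mathcal X$ for one index $i$ and that all other $B_j$ are quiet. They must output $i$.

**Lemma 5.** *For $d$ larger than an absolute constant, there is a code for which every protocol solving FIND with probability $2/3$ uses $\Omega(md/k^2)$ bits.*

The proof combines the direct-sum embedding of [20] with a spectral version of the argument from discrepancy to information in [21].

*Proof.* **Step 1: The code.** Draw $N=\lceil e^{d/(8k^2)}\rceil$ independent uniform vectors from $\{\pm1\}^d$, and let $\mathcal X$ consist of their normalizations. Let $\nu_1$ be the empirical distribution of the sign vectors and $\nu_0$ the uniform distribution on $\{\pm1\}^d$. Regard both as measures on $\mathbb Z_Q^d$.

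By Hoeffding's inequality, the code property fails with probability at most $N^2e^{-d/(2k^2)}$. The same inequality, applied to real and imaginary parts, shows that

$$\|\widehat\nu_1-\widehat\nu_0\|_\infty\le N^{-1/4}$$

fails with probability at most $4Q^de^{-\sqrt N/4}$. Here hats denote expectations of characters. Since $k=O(\log d)$, both failure probabilities tend to zero. Fix a code with both properties.

For large $d$, a normalized uniform sign vector fails to be quiet with probability at most $2Ne^{-d/(2k^2)}\le1/(100m)$.

**Step 2: Two distributions on one block.** For $a\in\{0,\dots,Q-1\}^d$, define

$$\psi(a)=\prod_{l=1}^d\sqrt{2/Q}\,\sin(\pi a_l/Q),\qquad \pi_\iota(a,b)=\frac{\psi(a)\psi(b)\,\nu_\iota(a-b)}{\cos(\pi/Q)^d}\quad(\iota=0,1).$$

We have $\sum_a\psi(a)^2=1$. The identity $\sin(x+y)+\sin(x-y)=2\sin x\cos y$ gives $\psi*\nu_0=\cos(\pi/Q)^d\psi$. Applied coordinatewise, it also gives $\sum_a\psi(a)\psi(a-x)=\cos(\pi/Q)^d$ for every sign vector $x$.

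Hence $\pi_0$ and $\pi_1$ are probability distributions, $a-b$ has law $\nu_\iota$ under $\pi_\iota$, and both marginals of $\pi_0$ equal $\psi^2$. Because $\psi$ vanishes when a coordinate is zero, no wrap-around modulo $Q$ occurs.

By Plancherel's identity, all real functions $f,g$ satisfy

$$\big|\mathbb E_{\pi_1}f(a)g(b)-\mathbb E_{\pi_0}f(a)g(b)\big|\le\lambda_0\big(\mathbb E_{\pi_0}f(a)^2\;\mathbb E_{\pi_0}g(b)^2\big)^{1/2}, \tag{5}$$

where

$$\lambda_0=\cos(\pi/Q)^{-d}N^{-1/4}\le e^{\pi^2d/Q^2-d/(32k^2)}\le e^{-d/(50k^2)} .$$

**Step 3: Reduction to one block.** Take a protocol for FIND with at most $\mathsf b$ bits, whose transcript $\Pi$ determines the output. Cut it off at this budget on inputs that violate the promise.

Choose $J$ uniformly, draw block $J$ from $\pi_1$, and draw the other blocks independently from $\pi_0$. The promise holds with probability at least $0.99$. We can therefore fix the coins so that the output differs from $J$ with probability at most $0.35$.

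Now define a protocol for a single pair $(a,b)$. The parties publicly sample $J$, $a_{<J}$ and $b_{>J}$, and place $(a,b)$ in block $J$. Alice privately samples $a_{>J}$ given $b_{>J}$, and Bob privately samples $b_{<J}$ given $a_{<J}$, according to $\pi_0$. They then run the fixed protocol. Let $\Sigma$ consist of the public samples and $\Pi$, and let $\mathcal T$ be the event that the output differs from $J$.

Under $\pi_0$, all blocks are identically distributed and the output is independent of $J$. Thus

$$\Pr\nolimits_{\pi_0}(\mathcal T)\ge1/2,\qquad\Pr\nolimits_{\pi_1}(\mathcal T)\le0.35. \tag{6}$$

Still under $\pi_0$, independence of the blocks and the chain rule give

$$I(a;\Sigma\mid b)=\frac1m\sum_jI(a_j;\Pi\mid a_{<j},b_{\ge j})\le\frac1m\sum_jI(a_j;\Pi\mid a_{<j},\mathbf b)=\frac{I(\mathbf a;\Pi\mid\mathbf b)}m\le\frac{\mathsf b}m .$$

The symmetric bound holds for Bob. Hence $\mathcal I:=I(a;\Sigma\mid b)+I(b;\Sigma\mid a)\le2\mathsf b/m$.

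**Step 4: The information is large.** By the rectangle property, $\Pr(\Sigma=\sigma\mid a,b)=f_\sigma(a)g_\sigma(b)$ for nonnegative functions $f_\sigma,g_\sigma$. Define

$$\bar f_\sigma(b)=\mathbb E_{\pi_0}[f_\sigma(a)\mid b],\qquad \bar g_\sigma(a)=\mathbb E_{\pi_0}[g_\sigma(b)\mid a],$$

$$U=\log\frac{f_\sigma(a)}{\bar g_\sigma(a)},\qquad V=\log\frac{\bar f_\sigma(b)}{g_\sigma(b)} .$$

Then $U-V=\log(f_\sigma/\bar f_\sigma)+\log(g_\sigma/\bar g_\sigma)$. Under $\pi_0$, the two summands are log-likelihood ratios with means $I(a;\Sigma\mid b)$ and $I(b;\Sigma\mid a)$. The negative part of a log-likelihood ratio has mean at most $1/e$. Therefore $\mathbb E_{\pi_0}|U-V|\le\mathcal I+2$.

Partition the real line into intervals of length $\ell=20(\mathcal I+2)$. Averaging over shifts shows that, for some shift, $U$ and $V$ lie in different intervals with $\pi_0$-probability at most $1/20$. For an interval $E=[x,x+\ell)$ of this partition, put

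$$f_{\sigma,E}=f_\sigma\mathbf 1_{\{U\in E\}},\qquad g_{\sigma,E}=g_\sigma\mathbf 1_{\{V\in E\}} .$$

These are functions of $a$ and of $b$, respectively. Undefined or infinite values of $U,V$ belong to no interval. Since $\Pr_{\pi_0}(\sigma\mid a)=f_\sigma\bar g_\sigma$ and $\Pr_{\pi_0}(\sigma\mid b)=\bar f_\sigma g_\sigma$,

$$\mathbb E_{\pi_0}f_{\sigma,E}^2\le e^{x+\ell}\Pr\nolimits_{\pi_0}(\sigma,\,U\in E),\qquad \mathbb E_{\pi_0}g_{\sigma,E}^2\le e^{-x}\Pr\nolimits_{\pi_0}(\sigma,\,V\in E).$$

Apply (5) to each pair, sum over $\sigma\in\mathcal T$ and $E$, and use Cauchy–Schwarz. This gives

$$\Pr\nolimits_{\pi_1}(\mathcal T)\ge\sum_{\sigma\in\mathcal T,\,E}\mathbb E_{\pi_1}f_{\sigma,E}\,g_{\sigma,E}\ge\Pr\nolimits_{\pi_0}(\mathcal T)-\frac1{20}-\lambda_0e^{\ell/2}.$$

By (6), $\lambda_0e^{\ell/2}\ge0.1$. Hence $\mathcal I=\Omega(d/k^2)$, and so $\mathsf b=\Omega(md/k^2)$. ∎

## Appendix E: Analysis of the hard losses

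Write $W=(w_1,\dots,w_m)$, where $w_j\in\mathbb R^d$ is the $j$th block of $r$ columns. Any remaining columns receive the public loss $\frac12\|\cdot\|^2$ and are omitted below. Let $\iota_jw$ have $w$ in block $j$ and zeros elsewhere, so that its rank is at most $r$. Define the seminorm

$$[W]=\sum_{j=1}^m\ \sup_{z\text{ quiet}}|\langle z,w_j\rangle| .$$

Primes denote derivatives along a line $t\mapsto W+t\Delta$. All functions below have locally Lipschitz gradients. It therefore suffices to bound second derivatives for almost every $t$ on each line.

### E.1 A function that is curved along quiet directions

**Lemma 6.** *Let $\lambda=2Km$. There is a squared norm $\Phi$, invariant under changing the sign of any block, such that:*

1. *$\Phi$ is $2\lambda$-smooth and $\frac12\|W\|^2\le\Phi(W)\le\lambda\|W\|^2$;*
2. *$\Phi(\iota_jP)\le2$ for all $j$ and all $P\in\mathcal X$;*
3. *$\Phi''\ge2K[\Delta]^2$ and $\Phi(W)\ge K[W]^2$.*

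*Proof.* Put $\Lambda=\sqrt k/3$ and $s=1+1/\log(2km)$. Let $u$ consist of scalars $p_{jP}$ and vectors $e_j\in\mathbb R^d$, for $j\le m$ and $P\in\mathcal X$. Let $\|u\|_1$ and $\|u\|_s$ be the $\ell_1$- and $\ell_s$-norms of the list of all $|p_{jP}|$ and $\|e_j\|$. Define

$$(\mathsf Au)_j=\sum_Pp_{jP}P+\frac{e_j}\Lambda,\qquad \Phi(W)=\min_u\Big\{\|u\|_1^2+\|u\|_s^2+\lambda\|W-\mathsf Au\|^2\Big\}.$$

This function is convex, homogeneous of degree two, and invariant under block sign changes. It is a Moreau envelope, and hence $2\lambda$-smooth. Taking $u=0$ gives the upper bound in item 1. The lower bound follows from $\|W\|\le\|u\|_1+\|W-\mathsf Au\|$. Thus $\Phi$ is a squared norm. A single coefficient $p_{jP}=1$ gives item 2.

We claim that a minimizing $u$ has fewer than $k$ nonzero coefficients $p_{jP}$ in each block. Otherwise, choose $k$ of them in one block. Move each toward zero by a small $t>0$, and add $t\Lambda\sum\operatorname{sign}(p_{jP})P$ to $e_j$. This preserves $\mathsf Au$.

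By the code property, the added vector has norm at most $t\Lambda\sqrt{2k}$. Thus $\|u\|_1$ decreases by at least $t(k-\Lambda\sqrt{2k})$, while $\|u\|_s$ increases by at most $t\Lambda\sqrt{2k}$. Since $\|u\|_s\le\|u\|_1$, the right derivative of the objective is at most

$$2\|u\|_1\big(-k+2\Lambda\sqrt{2k}\big)<0 .$$

This contradicts minimality and proves the claim.

Now let $u_1,u_2$ be minimizers for $W_1,W_2$, and put $f_l=W_l-\mathsf Au_l$. The difference $u_1-u_2$ has at most $2km$ nonzero components, so $\|u_1-u_2\|_1\le e\|u_1-u_2\|_s$. By the definition of quietness, $[\mathsf Au]\le\|u\|_1/\Lambda$ for every $u$, and $[f]\le\sqrt m\|f\|$ for every $f$. The choice of $k$ then gives

$$K[W_1-W_2]^2\le\frac{2e^2K}{\Lambda^2}\|u_1-u_2\|_s^2+2Km\|f_1-f_2\|^2\le(s-1)\|u_1-u_2\|_s^2+\lambda\|f_1-f_2\|^2 .$$

Use $(u_1+u_2)/2$ in the definition of $\Phi$ at the midpoint, and apply (F4). We obtain

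$$\Phi\Big(\frac{W_1+W_2}2\Big)\le\frac{\Phi(W_1)+\Phi(W_2)}2-\frac K4[W_1-W_2]^2 .$$

This gives $\Phi''\ge2K[\Delta]^2$. Taking $W_2=-W_1$ gives the second part of item 3. ∎

The gates will also require Euclidean curvature proportional to $[W]$. To obtain it, set

$$\mathsf f=\sqrt{1+\Phi(W)},\qquad \mathsf g=\sqrt{1+\|W\|^2},\qquad \Psi=(\mathsf f+\mathsf g)^2 .$$

These three functions are convex and invariant under block sign changes, and $\Psi(\iota_jP)\le10$. We have

$$\Psi''=2(\mathsf f'+\mathsf g')^2+2(\mathsf f+\mathsf g)(\mathsf f''+\mathsf g''),\qquad \Phi''=2(\mathsf f'^2+\mathsf f\mathsf f''),$$

$$|\mathsf g'|\le\|\Delta\|,\qquad \|\Delta\|^2/\mathsf g^3\le\mathsf g''\le\|\Delta\|^2/\mathsf g .$$

Since $\mathsf g\le\sqrt2\,\mathsf f$ and $\mathsf f\le\sqrt\lambda\,\mathsf g$, the function $\Psi$ is $O(\lambda)$-smooth.

For a lower bound, use $(\mathsf f'+\mathsf g')^2\ge\frac1{64}(\frac12\mathsf f'^2-\mathsf g'^2)$. On the ball $\|W\|\le3$ we have $\mathsf g^3\le32$, so

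$$\Psi''\ge\frac{\Phi''}{128}-\frac{\|\Delta\|^2}{32}+\frac{\mathsf f\|\Delta\|^2}{16}\ge\frac K{64}[\Delta]^2+\frac{\sqrt K}{32}[W]\,\|\Delta\|^2. \tag{7}$$

The last step uses $\mathsf f\ge1$ and $\mathsf f\ge\sqrt K[W]$.

### E.2 Exactly low-rank minimizers

*Proof of Theorem 4(a).* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. For $B=(B_1,\dots,B_m)$, define

$$F_B(W)=\sum_j\|w_j\|\langle B_j,w_j\rangle,\qquad G_B(W)=\sum_j\chi\big(\|W\|^2-\|w_j\|^2\big)\langle B_j,w_j\rangle .$$

Both are linear in $B$. Suppose that $B$ satisfies the promise of FIND, with $B_i=P\in\mathcal X$. Write $\Delta_{-i}$ for the blocks of $\Delta$ other than $i$.

**Second derivatives.** For $w_j\ne0$, let $\hat w=w_j/\|w_j\|$ and $x=\langle\hat w,\Delta_j\rangle$. Then

$$\big(\|w_j\|\langle B_j,w_j\rangle\big)''=\big\langle B_j,\ 2x\Delta_j+(\|\Delta_j\|^2-x^2)\hat w\big\rangle. \tag{8}$$

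The second vector has squared norm $4\|\Delta_j\|^4-3(\|\Delta_j\|^2-x^2)^2$. Hence (8) has absolute value at most $2\|B_j\|\|\Delta_j\|^2$. For quiet $B_j$, it is also at most $2\|\Delta_j\|\,|\langle B_j,\Delta_j\rangle|+\|\Delta_j\|^2$. Consequently, for every $\alpha\in(0,1)$,

$$\tfrac{1-\alpha}2F_B''\le(1-\alpha)\|\Delta_i\|^2+\tfrac12\|\Delta_{-i}\|^2+[\Delta]\|\Delta\|. \tag{9}$$

On $\|W\|\le4$, the first and second derivatives of the $j$th gate are $O(\|\Delta_{-j}\|)$ and $O(\|\Delta_{-j}\|^2)$. Thus the $i$th term of $G_B$ has second derivative $O(\|\Delta_i\|\|\Delta_{-i}\|+\|\Delta_{-i}\|^2)$. The other terms together contribute $O([\Delta]\|\Delta\|+[W]\|\Delta\|^2)$. There is therefore a constant $c_1\ge1$, depending only on $\chi$, such that on this ball

$$G_B''\le\tfrac12\|\Delta_i\|^2+c_1\big(\|\Delta_{-i}\|^2+[\Delta]\|\Delta\|+[W]\|\Delta\|^2\big). \tag{10}$$

We now fix the absolute constants

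$$\alpha=\frac1{4c_1},\qquad\beta=\frac\alpha{400},\qquad K=\Big(\frac{32}\beta\Big)^2 .$$

**The losses.** Let $\omega(W)$ be a fixed smooth radial cutoff, equal to one for $\|W\|\le3$ and to zero for $\|W\|\ge4$. Put

$$H_B=\omega\cdot\big(\tfrac{1-\alpha}2F_B+\alpha G_B\big).$$

For arbitrary $B$, we have $\sum_j|\langle B_j,\Delta_j\rangle|\le\sqrt m\,\|\Delta\|\max_j\|B_j\|$. Together with (8) and the product rule, this shows that $H_B$ is $c_2\sqrt m\max_j\|B_j\|$-smooth for an absolute constant $c_2$. Define

$$\mathcal L^{\rm pub}(W)=\tfrac12\|W\|^2+\beta\Psi(W)+2c_2\sqrt m\,(\|W\|-2)_+^2 .$$

Alice simulates the server and $C_A=\lfloor C/2\rfloor$ clients. Bob simulates the other $C_B$ clients. Their clients receive the respective losses

$$\mathcal L^{\rm pub}-\frac C{C_A}H_{\mathbf a/\sqrt d}\qquad\text{and}\qquad\mathcal L^{\rm pub}+\frac C{C_B}H_{\mathbf b/\sqrt d}.$$

The global loss is $\mathcal L=\mathcal L^{\rm pub}-H_B$, which is $O(m)$-smooth. The blocks of both shares have norm at most $Q$, and $C/C_A,\ C/C_B\le3$. Hence $\delta=O(Q\sqrt m)=O(\sqrt m\log m)$.

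**Strong convexity.** For $\|W\|\ge3$, the second derivative of $(\|W\|-2)_+^2$ is at least $\frac23\|\Delta\|^2$. The last term of $\mathcal L^{\rm pub}$ then dominates $H_B''$, so $\mathcal L''\ge\|\Delta\|^2$.

For $\|W\|<3$, inequalities (9) and (10) give

$$\big(\tfrac12\|W\|^2-H_B\big)''\ge\tfrac\alpha2\|\Delta\|^2-2[\Delta]\|\Delta\|-[W]\|\Delta\|^2\ge\tfrac\alpha4\|\Delta\|^2-\tfrac4\alpha[\Delta]^2-[W]\|\Delta\|^2 .$$

By (7) and the choice of $K$, the term $\beta\Psi''$ dominates both negative terms. Thus $\mathcal L$ is $\mu$-strongly convex with $\mu=\alpha/4$.

**The minimizer.** Restrict $\mathcal L$ to block $i$. For $\|w\|\le3$, we have

$$\mathcal L(\iota_iw)\ge\tfrac12\|w\|^2-\tfrac{1-\alpha}2\|w\|\langle P,w\rangle-\alpha\langle P,w\rangle\ge\tfrac\alpha2\|w-P\|^2-\tfrac\alpha2 .$$

On the other hand, $\mathcal L(\iota_iP)\le-\alpha/2+10\beta=-\alpha/2+\alpha/40$. On the sphere $\|w-P\|=1/4$, the loss is at least $-\alpha/2+\alpha/32$. By convexity, the restricted minimizer $w^*$ satisfies $\|w^*-P\|<1/4$.

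Since $\|w^*\|^2>1/4$, every gate with $j\ne i$ vanishes in a neighborhood of $\iota_iw^*$. The terms $\|w_j\|\langle B_j,w_j\rangle$ have zero gradient at $w_j=0$. All remaining terms are even in each $w_j$ with $j\ne i$. Hence the full gradient vanishes at $\iota_iw^*$.

It follows that $W^*=\iota_iw^*$ has rank at most $r$ and norm less than $2$. Assumption 1 therefore holds with $Z=W^*$ and $\zeta=0$.

**The reduction.** Any output within $\epsilon\le1/4$ of $W^*$ is at distance less than $1/2$ from $\iota_iP$. Its largest block is therefore block $i$. Alice announces this index with $\lceil\log_2m\rceil$ further bits, which solves FIND. Lemma 5 completes the proof. ∎

### E.3 Identical Hessians

*Proof of Theorem 4(b).* Use the global loss

$$\mathcal L(W)=\tfrac12\|W\|^2+\beta\Phi(W)-4\epsilon\langle B,W\rangle .$$

Every client holds the first two terms, and the linear term is split into shares as above. All client losses are $1$-strongly convex and $O(m)$-smooth, and $\delta=0$. Since $\Phi$ is homogeneous of degree two, the substitution $W\mapsto4\epsilon W$ reduces the verification to $\epsilon=1/4$.

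Let $Z$ minimize $\frac12\|W-\iota_iP\|^2+\beta\Phi(W)$. By uniqueness and sign invariance, $Z$ is supported in block $i$. Comparison with $\iota_iP$ gives $\|Z-\iota_iP\|\le2\sqrt\beta\le1/20$.

The gradient $\nabla\mathcal L(Z)=-(B-\iota_iP)$ consists of quiet blocks, so its norm is at most $\sqrt m$. Lemma 6 gives

$$\mathcal L(Z+\Delta)\ge\mathcal L(Z)-[\Delta]+\beta K[\Delta]^2\ge\mathcal L(Z)-\frac1{4\beta K}.$$

Since $\beta K\ge4000$, Assumption 1(c) holds with $\zeta/(\mu\epsilon)=4\sqrt m$. Strong convexity now gives $\|W^*-\iota_iP\|<1/4$. The largest block of an $\epsilon$-accurate output again identifies $i$, and Lemma 5 applies. ∎

### E.4 Proof of the lower bound in Theorem 1

Multiplying all losses by a constant sets $\mu$ to any prescribed value. Increasing $L$, $\delta$ or $\zeta$ only enlarges the problem class. For a sufficiently small absolute constant $c_3>0$, put

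$$m=\Big\lfloor c_3\min\Big\{\frac{\rho^2}{\log^2(2\rho)},\ \kappa,\ \frac nr\Big\}\Big\rfloor .$$

Suppose that $m\ge2$. Then $\rho$ is large, so $\delta/\mu\ge\rho/3$ or $\zeta/(\mu\epsilon)\ge\rho/3$. In the first case the class contains the family of Theorem 4(a), and in the second it contains that of Theorem 4(b). Since $\log m=O(\log2\rho)$, the claimed bound follows.

If $m<2$, it suffices to prove $\mathrm{Bits}=\Omega(nr)$. Give every client the loss $\frac\mu2\|W-\iota_1P\|^2$. Here $P$ is uniform on a subset of the unit ball of $\mathbb R^{nr}$ with at least $(3/2)^{nr}$ points and pairwise distances at least $2/3$; such a set exists by a volume argument. An $\epsilon$-accurate output identifies $P$, so the server must receive $\Omega(nr)$ bits. ∎
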